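# The Price of Path Admissibility in Black-Box Optimal Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Path admissible heuristics are reliable only along optimal plans, so a search that uses them may have to evaluate the same state many times. We determine the worst-case cost of this for black-box search with positive action costs and bounded out-degree. Let $N$ be the number of states reachable without the $f$-value ever exceeding the optimal cost $C^*$. Counting expansions and heuristic evaluations, the complexity is $\Theta(N\log N)$ for arbitrary costs and $\Theta(N\log\log N)$ for unit costs. The lower bounds hold for randomized algorithms with unlimited memory, and the upper bounds are deterministic. For positive integer costs our algorithm makes $O(N\log\log C^*)$ expansions. This improves on the $O(N\log C^*)$ guarantee of budgeted graph search even for ordinary admissible heuristics.

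## Introduction

Cost-optimal planning by heuristic search normally relies on admissible heuristics. Karpas and Domshlak (2012) showed how to work with less. Their existential optimal-plan landmarks yield heuristics that evaluate paths rather than states, and are *path admissible*: they do not overestimate on prefixes of optimal plans. An estimate obtained along any other path may be infinite, even if that path ends on the only optimal plan. Their variant of $A^*$ therefore evaluates a state again whenever it finds a better path to it.

We ask how much of this re-evaluation a better search algorithm could avoid. Our yardstick is the number $N$ of states reachable without the $f$-value ever exceeding $C^*$. With bounded out-degree, $O(N)$ queries suffice if the heuristic depends only on the state, and also if $C^*$ is known in advance. We show that when neither holds, no black-box algorithm achieves $O(N)$, and we find the optimal overhead up to a constant factor.

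| Positive action costs | Worst-case number of queries |
|---|---|
| arbitrary | $\Theta(N\log N)$ |
| integer, with $C^*\le C$, where $C\ge\log^3N$ | $\Theta(N\min\{\log N,\log\log C\})$ |
| unit | $\Theta(N\log\log N)$ |

A small example conveys the idea of the lower bound. Suppose a corridor takes $T$ evaluations to traverse, and with probability $q$ its far end is blocked. In that case the optimal plan takes a side door into a maze, which takes about $qT$ evaluations to inspect. Inspecting the maze first and gambling on the corridor are then about equally expensive. Now let many consecutive corridors share one maze, through ever cheaper doors. The states of the maze count only once towards $N$, yet estimates obtained through one door say nothing about the next door. Nesting this dilemma at $L$ scales forces an overhead proportional to $L$.

The closest earlier work concerns re-expansions under admissible but inconsistent heuristics. Martelli (1977), whose measure $N$ we adopt, showed that $A^*$ can need exponentially many expansions and that $O(N^2)$ suffice; see also Mérő (1984). Sturtevant et al. (2008) gave a bound of $O(N^{1.5})$, which needs an additional assumption (Sturtevant and Helmert 2019). The strongest published guarantee we know of is the $O(N\log C^*)$ of budgeted graph search for integer costs (Helmert et al. 2019; Kaur and Sturtevant 2022). Helmert et al. also prove a lower bound, but against a smaller yardstick than $N$. We know of no earlier bound that is superlinear in $N$ and holds for all algorithms. Conditions under which path-dependent and history-dependent estimates yield optimal plans are studied by Dechter and Pearl (1985) and Christen et al. (2025).

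Our algorithm borrows budgeted uniform-cost runs, bisection on the cost bound, and budget doubling from Helmert et al. The difference is that our runs are short and all continue one shared search. They are scheduled by a binary decomposition in the style of Bentley and Saxe (1980) and Fenwick (1994).

## Preliminaries

A task is a finite transition system with positive transition costs, an initial state, and a set of goal states. *Paths* start in the initial state, and *plans* are paths that end in a goal. We assume that a plan exists, and denote the optimal cost by $C^*$. Logarithms are binary.

The cost of a path $\pi$ is $g(\pi)$. A heuristic assigns it a value $h(\pi)\in[0,\infty]$, and $f(\pi)=g(\pi)+h(\pi)$.

**Definition 1 (Live States)**
*The* label *of a path is the largest $f$-value of any of its prefixes, including itself. A path is* live *if its label is at most $C^*$, and a state is* live *if some live path ends in it. The number of live states is $N$.*

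Following Karpas and Domshlak (2012), write $\pi\lhd\pi'$ if $\pi$ is cheaper than $\pi'$, or has the same cost and is lexicographically smaller. Let $\rho$ be the $\lhd$-least plan. Because costs are positive, a path precedes its proper extensions, and appending a common suffix to two paths with the same end state preserves their order. Hence each prefix of $\rho$ is the $\lhd$-least path to its end state.

The two kinds of heuristic that Karpas and Domshlak construct have the following properties.

**Definition 2 (Path Admissibility)**
*A heuristic is* path admissible *if every optimal plan is live, and* $\{\rho\}$-path admissible *if $\rho$ is live.*

Our lower bound holds under the first, stronger promise. Our algorithms need only the second.

A *black-box algorithm* starts with the initial state and makes two kinds of *queries*. An *expansion* of a known state reveals its outgoing transitions, their costs, and their targets, including whether these are goals. An *evaluation* returns $h(\pi)$ for any path $\pi$ made of revealed transitions. Memory and all other computation are free.

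The two linear bounds mentioned above are standard. With a state-dependent heuristic that is admissible along some optimal plan, $A^*$ expands only live states, and can cache every answer. If $C^*$ is known, uniform-cost search in the order $\lhd$ can discard all paths that are not live.

## Re-evaluation Is Unavoidable

**Theorem 1 (Lower Bound)**
*There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $C\ge\log^3 n$. Let $D=\lfloor\sqrt{\min\{n,C\}}\rfloor$. For every randomized black-box algorithm, there are a task and a path admissible heuristic such that:*

1. *the task has out-degree at most two, positive integer costs, a unique optimal plan, $C^*\le C$, and $N\le n$;*
2. *the probability that the algorithm reveals a goal within $c\,n\min\{\log n,\log\log C\}$ evaluations and $2^{D/2}$ expansions is at most $1/4$.*

*If $C\le\sqrt n$, the task can be chosen to have unit costs.*

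The allowance of $2^{D/2}$ expansions is superpolynomial in $n$, so the obstacle lies in the evaluations. We prove the theorem by averaging over a distribution of tasks (Yao 1977).

### Corridors and Mazes

Let $L=\lfloor\frac14\min\{\log n,\log\log C\}\rfloor$, which tends to infinity with $n$. Let $\ell$ be the largest power of two with
$$600\,\ell\,2^L/(L+2)\le n .$$
Since $2^L\le n^{1/4}$, we have $\ell\ge D+5$ for large $n$. For $0\le i\le L$, put
$$q_i=\frac{2}{i+2},\qquad a_i=q_i2^i,\qquad m_i=\lceil\log(a_i\ell)\rceil .$$
Then $a_0=1$ and $a_{i+1}\ge\frac43a_i$, and so
$$\sum_{k\le i}2^{m_k}\le 8\ell a_i . \tag{1}$$
Also $2^{m_L}\le 2a_L\ell\le n$, so every $m_i\le\log n<D$.

By an *interval* we mean a dyadic interval of $\{1,\dots,2^L\}$. Its *level* is $i$ if it has $2^i$ elements. The $M=2^{L+1}-1$ intervals form a binary tree with root $R$, and $\nu(I)\in\{1,\dots,M\}$ denotes the preorder number of $I$.

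Each interval $I$ of level $i$ is *blocked* with probability $q_i$, and receives a uniformly random *address* $z_I\in\{0,1\}^D$. All these choices are independent. Every singleton is blocked, so the maximal blocked intervals partition $R$. An interval is *clear* if neither it nor any interval containing it is blocked.

The task consists of four parts.

* **Corridor.** Each interval $I$ has two states, $\mathit{in}(I)$ and $\mathit{out}(I)$. They are arranged recursively in a line: first $\mathit{in}(I)$, then the states belonging to the left and right halves of $I$, then $\mathit{out}(I)$. Each state has a unit-cost transition to the next, except that the transition into $\mathit{out}(I)$ is omitted when $I$ is blocked. The initial state is $\mathit{in}(R)$.
* **Mazes.** A maze is a complete binary out-tree of depth $D$ with unit costs, whose nodes are named by bit strings. An interval $I$ of level $i$ uses the maze named $(i,k)$, where $k$ counts the blocked intervals of level at least $i$ lying entirely to the left of $I$. The nodes of depth less than $m_i$ form the *foyer* of this maze.
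* **Doors.** A transition leads from $\mathit{in}(I)$ to the root of its maze. Its cost is $(M+1-\nu(I))W_i$, where $i$ is the level of $I$ and $W_i=D(5M^2)^{i+1}$.
* **Exits.** If $I$ is blocked, a unit-cost transition leads from leaf $z_I$ of its maze to $\mathit{out}(I)$.

A blocked interval is the last one to use its maze. Thus each maze has at most one exit, and the graph is acyclic. For $0\le i\le L+1$, a sequence of these transitions that uses only doors of levels below $i$ costs at most
$$2M+M(MW_{i-1}+D+1)<W_i, \tag{2}$$
where $W_{-1}=D$.

Let $\sigma$ be the path to $\mathit{out}(R)$ that follows the corridor but bypasses each maximal blocked interval through its door and exit. We add a single goal state and a transition to it from $\mathit{out}(R)$. Its cost is chosen so that the resulting extension $\sigma^+$ of $\sigma$ has
$$g(\sigma^+)=W_{L+1}+\sum_{I\text{ clear}}2^{M-\nu(I)} . \tag{3}$$
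By (2), this last transition has a positive integer cost.

**Lemma 1**
*The plan $\sigma^+$ is the unique optimal plan, and $C^*\le C$.*

The routine proof is in Appendix A.

### The Heuristic

The *gate* of a non-singleton interval $I$ is the $\mathit{in}$-state of its left half. Put
$$v_I=W_{L+1}+2^{M-\nu(I)}+\sum_J 2^{M-\nu(J)} .$$
The sum is over those $J$ with $\nu(J)<\nu(I)$ that are not contained in (or equal to) a blocked interval lying entirely to the left of $I$. In particular, $v_I$ depends only on intervals to the left of $I$. We define $h$ as follows.

* If $\pi$ ends at the gate of $I$, then $h(\pi)=v_I-g(\pi)$. This is positive by (2).
* Suppose $\pi$ ends in a maze, outside its foyer, and the last door on $\pi$ belongs to $I$. Then $h(\pi)=0$ if $I$ is blocked and the end node is a prefix of $z_I$, and $h(\pi)=\infty$ otherwise.
* In all other cases $h(\pi)=0$.

**Lemma 2**
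*The heuristic is path admissible, and $N\le0.9n$ with probability at least $9/10$.*

**Proof:** Suppose that no interval properly containing $I$ is blocked. Then the sum defining $v_I$ ranges over exactly the clear intervals that precede $I$ in preorder. Comparing binary digits with (3) gives $v_I\le C^*$ if $I$ is clear, and $v_I>C^*$ if $I$ is blocked. The gates on $\sigma^+$ belong to clear intervals, and $h$ vanishes on all other prefixes of $\sigma^+$. Hence $h$ is path admissible.

A live path can leave a maze only if it entered through the door of the blocked interval that owns the exit. It cannot visit the gate of a maximal blocked interval. So it follows $\sigma^+$, except possibly for a final stretch inside one maze. Every live state therefore lies on $\sigma^+$, or in the foyer of a maze that has a door on $\sigma$.

Let $P$ be the number of maximal blocked intervals, and let $S$ be the sum of $a_{\mathrm{level}(J)}$ over these intervals $J$. The plan $\sigma^+$ visits $2(2P-1)$ corridor states, $P(D+1)$ maze states, and the goal. This is at most $P(D+5)\le\ell S$ states.

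Next, consider two consecutive level-$i$ intervals among those whose $\mathit{in}$-states lie on $\sigma$. If they use different mazes, some blocked interval of level at least $i$ has its $\mathit{out}$-state between their $\mathit{in}$-states. So does the maximal blocked interval containing it, because $\sigma$ skips the interior of that interval. Thus the number of level-$i$ mazes with a door on $\sigma$ is at most one plus the number of maximal blocked intervals of level at least $i$. By (1), all their foyers together hold at most $8\ell(a_L+S)$ states. Hence
$$N\le 8\ell a_L+9\ell S .$$

An interval of level $i$ is a maximal blocked interval with probability
$$q_i\prod_{k=i+1}^{L}\frac{k}{k+2}=q_i\,\frac{(i+1)(i+2)}{(L+1)(L+2)} .$$
There are $2^{L-i}$ intervals of that level, so
$$\mathbb E[S]=2^L\sum_{i=0}^Lq_i^2\,\frac{(i+1)(i+2)}{(L+1)(L+2)}\le\frac{4\cdot2^L}{L+2}.$$
It follows that $\mathbb E[N]\le52\,\ell2^L/(L+2)\le 52n/600$. Markov's inequality completes the proof. ∎

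### No Strategy Beats the Corridor

Let $Q=\lfloor\ell2^L/50\rfloor$.

**Lemma 3**
*On the random task, a deterministic algorithm that makes at most $Q$ evaluations and $2^{D/2}$ expansions reveals the goal with probability at most $1/5$.*

**Proof:** We run the algorithm against a simulator that keeps a counter $x$, initially $0$, and stops if $x=2^L$. Intervals contained in $\{1,\dots,x\}$ are *public*: their addresses, and whether they are blocked, are added to the transcript.

When a maze leaf is expanded, the simulator reports an exit only if that exit belongs to a public interval. All its other answers are truthful. Since the singleton $\{x+1\}$ is blocked, every revealed corridor state lies at or before $\mathit{in}(\{x+1\})$. The transitions out of these states, the names of their mazes, and their gate values are all determined by public data.

Only one kind of query has an answer that depends on non-public data. This is the evaluation of a path that ends in a maze, outside the foyer, and whose last door belongs to a non-public interval $I$. Call it a *probe* of $I$. Such an interval contains $x+1$. Let $i$ be its level. The probe is a *hit* if $I$ is blocked and the first $m_i$ bits of the end node agree with $z_I$, and a *miss* otherwise. The transcript records which.

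After a miss, the answer is $\infty$. After a hit, the simulator sets $x:=\max I$ and then answers from public data. In addition, after $\ell/2$ misses on the singleton $\{x+1\}$, it increments $x$.

Given the transcript, the data of the non-public intervals are independent, each conditioned only on its own misses. For $i\ge1$, these misses had prior probability at least $1-q_i\ge\frac13$. So a probe hits with probability at most
$$3q_i2^{-m_i}\le\frac{3}{\ell\,2^i}.$$
For $i=0$, at least $\ell/2$ of the $\ell$ possible prefixes remain, so a probe hits with probability at most $2/\ell$.

A hit raises $x$ by at most $2^i$, and the additional increments total at most $2Q/\ell$. The final value of $x$ therefore has expectation at most $5Q/\ell\le2^L/10$. It equals $2^L$ with probability at most $1/10$.

It remains to compare the simulated run with the real one. They agree unless the algorithm expands a leaf whose name is the address of a non-public interval. Given the transcript, the last $D-m_L$ bits of each such address are uniform. By a union bound, this happens with probability at most
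$$2^{D/2}\cdot M\cdot2^{m_L-D}\le n^22^{-D/2}\le 1/10,$$
because $D\ge\log^{3/2}n-1$. If the runs agree and $x<2^L$, the goal is not revealed. ∎

**Proof of Theorem 1:** By averaging, Lemma 3 also holds for randomized algorithms. Conditioned on $N\le0.9n$, the success probability is at most $2/9$ by Lemma 2. So it is below $1/4$ on some task with $N\le0.9n$. The choice of $\ell$ gives $Q\ge n(L+2)/60000-1$, which is of the required order.

If $C\le\sqrt n$, subdivide the doors and the last transition into unit-cost transitions, and let $h=0$ on paths ending in the new states. This adds at most $(M+1)C\le2n^{3/4}\le0.1n$ states. It affects neither path admissibility nor the proof of Lemma 3. ∎

## Searching Under All Cost Bounds at Once

We now show that Theorem 1 is tight. From here on, $h$ is $\{\rho\}$-path admissible and the out-degree is arbitrary. We count every expansion, including repeated expansions of a state.

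### The Shared Search

For each generated state $s$, the search stores the $\lhd$-least path $\mathit{best}(s)$ generated so far. A stored path is *open* if it has not been expanded. Initially only the empty path is stored.

Expanding a path generates its one-step extensions. An extension that reaches a new state, or improves on the stored path in the order $\lhd$, is evaluated and stored. Other extensions are dropped. Let $U$ be the cost of the cheapest plan generated, or $\infty$ if there is none. As soon as no open path has a label below $U$, the whole search *stops* and returns that plan.

**Lemma 4**
*Until the search stops, some open path is live. When it stops, $U=C^*$.*

**Proof:** Suppose $U>C^*$, and take the longest generated prefix of $\rho$. It is a proper prefix. It was stored and never replaced, and it has not been expanded. So it is open and live, and the search does not stop. If $U=C^*$ and the search has not stopped, some open path has a label below $C^*$. ∎

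Only the order of expansions remains to be chosen. To choose it, we maintain a growing set of *admitted* states, which serves purely for accounting. States are admitted in disjoint *batches* of $u$ states, where $u$ is a parameter. Each batch receives a *key* in $[0,\infty]$.

**Definition 3 (Front, Progress, and Rank)**
*For a bound $T\in[0,\infty]$, let $\mathit{front}(T)$ be the $\lhd$-least open path with label less than $T$. The* progress *of $T$ is*
$$p(T)=\tfrac1u\,\bigl|\{s\text{ admitted}:\mathit{best}(s)\lhd\mathit{front}(T)\}\bigr|,$$
*with $p(T)=\infty$ if $\mathit{front}(T)$ does not exist. The number of keys less than $T$ is $\mathit{rank}(T)$.*

**Lemma 5**
*The progress $p(T)$ is nonincreasing in $T$ and nondecreasing over time. If $\mathit{front}(T)$ is expanded and ends in $s$, then $\mathit{front}(T)$ never ends in $s$ again. If $s$ is admitted, that expansion raises $p(T)$ by at least $1/u$.*

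**Proof:** Monotonicity in $T$ is immediate. A newly opened path with label below $T$ properly extends a path that was open and had label below $T$. Hence $\mathit{front}(T)$ never moves backwards in $\lhd$, and never reappears once it has ceased to exist. Stored paths only move backwards, so $p(T)$ never decreases.

Before the expansion in question, $\mathit{best}(s)=\mathit{front}(T)$. Afterwards, $\mathit{best}(s)\lhd\mathit{front}(T)$ for as long as the front exists. This gives the last two claims. ∎

We use two operations.

**Run$(T)$** repeatedly expands $\mathit{front}(T)$. It *fails* once it has expanded $u$ non-admitted states, and returns these states. It *passes* if, before that, it has expanded $2u$ admitted states or the front no longer exists. A run makes at most $3u$ expansions. By Lemma 5, a passing run raises $p(T)$ by at least $2$, where $\infty+2=\infty$. A failing run returns $u$ distinct states, each the end of a path with label below $T$.

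**Advance$(\theta)$** is any procedure that finds a bound $v\le\theta$ such that $p(v)$ after the call is at least $2$ more than $p(\theta)$ before it. If $v<\theta$, it admits exactly one batch, with key $v$. Otherwise it admits nothing. We give two implementations later.

### The Schedule

Let $B$ be the number of batches. Let $\kappa_j$ be the $j$-th smallest key, with $\kappa_j=\infty$ for $j>B$. Then $\mathit{rank}(T)\le j-1$ if and only if $T\le\kappa_j$. The value $\kappa_j$ never increases, so $p(\kappa_j)$ never decreases.

Let $\mathit{low}(j)$ be the largest power of two dividing $j$, and put
$$\mathcal J(r)=\{j\ge1: j\le r<j+\mathit{low}(j)\}.$$
For example, $\mathcal J(13)=\{8,12,13\}$. The ranges $[\,j-\mathit{low}(j),\,j)$ for $j\in\mathcal J(r)$ partition $\{0,\dots,r-1\}$.

The schedule keeps a counter $t$, and $r$ always denotes $t-B$. Starting from $t=B=0$, it repeats the following iteration.

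> **Case I.** If some $j\in\mathcal J(r)$ has $p(\kappa_j)<2t+2-4(j-\mathit{low}(j))$, call Run$(\kappa_j)$. If the run fails, admit the returned states as a batch with key $\kappa_j$.
>
> **Case II.** Otherwise, call Advance$(\kappa_{r+1})$ and increment $t$.

**Lemma 6**
*At the start of every iteration, $r\ge0$, and every $T\in[0,\infty]$ satisfies*
$$p(T)+4\,\mathit{rank}(T)\ge2t, \tag{4}$$
$$p(T)+2\,\mathit{rank}(T)\ge2B. \tag{5}$$
*If the search has not stopped, then also $t\le4k$, where $k$ is the number of keys that are at most $C^*$.*

**Proof:** Both inequalities hold initially, and their left sides never decrease. Below, $t$, $B$, $r$ and the $\kappa_j$ denote values at the start of an iteration.

In Case I we have $r\ge j\ge1$, so $r$ stays nonnegative. We need only restore (5) after a failure. A bound $T>\kappa_j$ gains one in rank, which suffices. A bound $T\le\kappa_j$ has rank at most $r-1$, so (4) gives
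$$p(T)+2\,\mathit{rank}(T)\ge2t-2(r-1)=2(B+1).$$

In Case II, $r$ does not decrease. Let $\theta=\kappa_{r+1}$, and let $i$ be the rank of $T$ before the call. We first establish (4) for $t+1$.

* If $i<r$, choose $j\in\mathcal J(r)$ with $j-\mathit{low}(j)\le i<j$. Since Case I did not apply, $p(T)\ge p(\kappa_j)\ge2t+2-4i$.
* If $i>r$, then (5) gives $p(T)+4i\ge2B+2(r+1)=2t+2$.
* If $i=r$, then $T\le\theta$. Before the call, $p(\theta)\ge2t-4r$ by (4). If $T\le v$, then afterwards $p(T)\ge p(v)\ge2t+2-4r$. If $T>v$, then a batch with key $v$ was admitted, and $T$ gained one in rank.

If a batch was admitted, we must also restore (5). A bound $T>v$ gained one in rank. A bound $T\le v$ still has rank at most $r$, so the new instance of (4) gives $p(T)+2\,\mathit{rank}(T)\ge2t+2-2r=2(B+1)$.

For the last claim, choose $T>C^*$ so close to $C^*$ that $\mathit{rank}(T)=k$. By Lemma 4, $\mathit{front}(T)$ exists, so $p(T)\le B\le t$. Now (4) gives $2t\le t+4k$. ∎

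**Lemma 7**
*Let $\tau\ge2$ be an integer. Among the iterations that start with $t\le\tau$, at most $\tau+1$ execute Case II, and $O(\tau\log\tau)$ execute Case I.*

**Proof:** Case II increments $t$. A failure in Case I increments $B$, and $B\le t$, so there are at most $\tau$ failures. It remains to count the passing runs of Case I.

Fix a power of two $w\le\tau$, and consider the runs whose index has $\mathit{low}(j)=w$. Group the iterations into *epochs* by the value of $\lfloor(t+B)/w\rfloor$ at their start. There are at most $3\tau/w$ epochs. Within an epoch, $t$ and $r$ each vary by less than $w$. The indices under consideration are odd multiples of $w$ with $j\le r<j+w$, so at most one of them occurs in the epoch.

If the epoch begins with $t=t_0$, then $p(\kappa_j)\ge2t_0-4j$ at that time, by (4). A run for $j$ is started only when
$$p(\kappa_j)<2t+2-4j+4w\le2t_0-4j+6w .$$
Each passing run raises $p(\kappa_j)$ by at least $2$, so the epoch contains at most $3w$ of them. This gives at most $9\tau$ passing runs for each of at most $1+\log\tau$ choices of $w$. ∎

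### Arbitrary Costs

**Theorem 2 (Arbitrary Costs)**
*There is a deterministic black-box algorithm that, given a solvable task with positive costs and a $\{\rho\}$-path admissible heuristic, returns an optimal plan after $O(N\log N)$ expansions. It needs to know neither $N$ nor $C^*$.*

**Proof:** Take $u=1$, and implement Advance$(\theta)$ as follows. Start with $v=\theta$. Repeat the following step until two expansions have been made or $\mathit{front}(v)$ does not exist:

* if $\mathit{front}(v)$ ends in an admitted state, expand it;
* otherwise, remember its end state and lower $v$ to its label.

Finally, if $v<\theta$, admit the last remembered state with key $v$. The loop ends because there are finitely many open paths. By Lemma 5, the procedure meets the specification of Advance.

In both cases of the schedule, an admitted state is the end of a path whose label is at most the key of that state. So keys that are at most $C^*$ belong to distinct live states, and $k\le N$. By Lemma 6, every iteration starts with $t\le4N$. By Lemma 7, the search stops within $O(N\log N)$ iterations, each making at most three expansions. The returned plan is optimal by Lemma 4. ∎

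### Integer Costs

The logarithm in Theorem 2 is the logarithm of the number of batches. With integer costs we can make do with $O(\log C^*)$ large batches. Their keys may be underestimates, but each harmful underestimate uncovers one more bit of $C^*$.

**Theorem 3 (Integer Costs)**
*There is a deterministic black-box algorithm that, given a solvable task with positive integer costs and a $\{\rho\}$-path admissible heuristic, returns an optimal plan after $O(N\log\log(C^*+4))$ expansions. It needs to know neither $N$ nor $C^*$.*

**Proof:** Round all heuristic values up to integers. This does not change which paths are live.

We first describe a *trial* with integer parameters $n,b\ge2$. It makes $O(n\log b)$ expansions, and it stops the search provided that $N\le n$ and $C^*<2^b$. A trial starts the schedule afresh, with no admitted states.

If $b\ge n$, the trial runs the algorithm of Theorem 2 and gives up when $t>4n$. Both claims follow from the proof of that theorem.

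If $b<n$, it takes $u=\lceil n/b\rceil$ and gives up when $t>8b$. It maintains a *grid* of bounds, initially $\{0,2^b,\infty\}$, which will contain all keys. Advance$(\theta)$ is implemented as follows.

1. Call Run$(\theta)$. If it passes, finish with $v=\theta$.
2. Otherwise, note that Run$(0)$ always passes. Bisect over the grid points in $[0,\theta]$, always keeping a lower endpoint whose run passed and an upper endpoint whose run failed. This yields adjacent grid points $v<v'$ of these two kinds.
3. Admit the states returned by Run$(v')$ as a batch with key $v$.
4. If $2\le v'-v<\infty$, add the midpoint of $v$ and $v'$ to the grid.

The bisection does not require the outcomes of the runs to be monotone. Before the call we had $p(v)\ge p(\theta)$, and Run$(v)$ passed, so the specification of Advance is met.

The grid has $O(b)$ points, so each call makes $O(\log b)$ runs. By Lemma 7, the trial makes $O(b\log b)$ runs in all, and hence $O(ub\log b)=O(n\log b)$ expansions.

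Now suppose that $N\le n$ and $C^*<2^b$. At most $N/u\le b$ batches consist entirely of live states. Consider a batch that has key at most $C^*$ and contains a state that is not live. It cannot come from Case I, where the labels lie below the key. So it comes from step 3, and some integer label $\lambda$ satisfies
$$v\le C^*<\lambda<v'\le 2^b .$$
Step 4 then halves the grid cell $[v,v')$ containing $C^*$. This can happen at most $b$ times. Hence $k\le2b$. By Lemma 6, $t\le8b$ until the search stops, so the trial does not give up.

It remains to find the parameters. For $n=2,4,8,\dots$, proceed as follows. For $b=2,4,8,\dots$, expand $\mathit{front}(2^b)$ until it no longer exists or $n$ expansions have been made. If it no longer exists, go on to the next $b$. Otherwise, perform the trial $(n,b)$ and go on to the next $n$.

By Lemma 4, we go on to the next $b$ only when $C^*\ge2^b$. So each trial has $b\le\max\{2,2\log C^*\}$, and all the work for one value of $n$ takes $O(n\log b)$ expansions. By Lemma 5, a trial starts only after $n+1$ distinct states have been reached with labels below $2^b$. If $n\ge N$, one of these states is not live, and so $C^*<2^b$. Thus the first trial with $n\ge N$ stops the search. Summing over $n$ proves the bound. ∎

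## The Exact Price

**Theorem 4 (Query Complexity)**
*Consider solvable tasks with positive costs, out-degree at most a fixed $d\ge2$, and $N\le n$, together with path admissible heuristics. As $n\to\infty$, the optimal worst-case number of black-box queries for finding an optimal plan is*

1. *$\Theta(n\log n)$ for arbitrary costs;*
2. *$\Theta(n\min\{\log n,\log\log C\})$ for integer costs with $C^*\le C$, whenever $C\ge\log^3n$;*
3. *$\Theta(n\log\log n)$ for unit costs.*

*This holds for deterministic algorithms, and for the expected number of queries of randomized algorithms that succeed with probability at least $1/2$. It also holds for $\{\rho\}$-path admissible heuristics.*

**Proof:** Each expansion of the shared search causes at most $d$ evaluations, so Theorems 2 and 3 give the upper bounds. For unit costs we use $C^*<N$, which holds because all states on $\rho$ are live.

For the lower bounds, apply Theorem 1 with $C=2^n$, with the given $C$, and with $C=\sqrt n$, respectively. In each case $2^{D/2}\ge n\log n$ for large $n$. An algorithm that succeeds with probability at least $1/2$ must exceed one of the two allowances in that theorem with probability at least $1/4$. ∎

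## Conclusion and Future Work

The re-evaluations introduced by Karpas and Domshlak cannot be reduced to a constant overhead by any black-box search algorithm, even with unit costs and a unique optimal plan. With positive costs and bounded out-degree, the best possible overhead is $\Theta(\log N)$ in general and $\Theta(\log\log N)$ for unit costs. Their lexicographic weakening of path admissibility adds nothing to this worst case.

Our results leave several questions open. The lower bound treats the heuristic as an oracle. It does not show that the particular heuristics derived from existential optimal-plan landmarks are this hard to use, and a planner that inspects the landmark formulas might evade it. The upper bounds apply to all ordinary admissible heuristics, consistent or not, but the lower bound does not. Finally, we have counted queries rather than running time, and have not tested whether the schedule pays off on planning benchmarks.

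## Appendix A

**Proof of Lemma 1:** Suppose that a plan enters a maze through the door of $I'$ and leaves through the exit of $I\ne I'$. Both intervals have the same level $i$, and $I'$ lies to the left of $I$. Since they share a maze, no blocked interval of level at least $i$ has its $\mathit{out}$-state between $\mathit{in}(I')$ and $\mathit{in}(I)$. Every gap in this part of the corridor therefore belongs to a blocked interval of lower level, whose $\mathit{in}$-state also lies in this part.

Hence $\mathit{in}(I)$ can be reached from $\mathit{in}(I')$ using only doors of levels below $i$. By (2), this costs less than $W_i$. The door of $I$ is cheaper than the door of $I'$ by at least $W_i$, so the plan is not optimal.

Consequently, whenever an optimal plan takes the door of an interval $I$, that interval is blocked and the plan returns to the corridor at $\mathit{out}(I)$. Conversely, an optimal plan that reaches $\mathit{in}(I)$ for a blocked $I$ must take its door, since otherwise it could never get past the gap before $\mathit{out}(I)$. These two rules determine $\sigma^+$.

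Finally, for large $n$, equation (3) gives
$$C^*\le D(5M^2)^{L+2}+2^M\le D\,2^{M+1}.$$
Here $D\le\sqrt C$, and $M+1=2^{L+1}\le2(\log C)^{1/4}\le\frac12\log C$. Thus $C^*\le C$. ∎

## References

Bentley, J. L., and Saxe, J. B. 1980. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms* 1(4):301–358.

Christen, R.; Pommerening, F.; Büchner, C.; and Helmert, M. 2025. A formalism for optimal search with dynamic heuristics (extended version). arXiv:2504.21131.

Dechter, R., and Pearl, J. 1985. Generalized best-first search strategies and the optimality of A\*. *JACM* 32(3):505–536.

Fenwick, P. M. 1994. A new data structure for cumulative frequency tables. *Software: Practice and Experience* 24(3):327–336.

Helmert, M.; Lattimore, T.; Lelis, L. H. S.; Orseau, L.; and Sturtevant, N. R. 2019. Iterative budgeted exponential search. In *Proc. IJCAI 2019*, 1249–1257. Extended version: arXiv:1907.13062.

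Karpas, E., and Domshlak, C. 2012. Optimal search with inadmissible heuristics. In *Proc. ICAPS 2012*.

Kaur, J., and Sturtevant, N. R. 2022. Efficient budgeted graph search. In *Proc. IJCAI 2022*, 4761–4768.

Martelli, A. 1977. On the complexity of admissible search algorithms. *AIJ* 8(1):1–13.

Mérő, L. 1984. A heuristic search algorithm with modifiable estimate. *AIJ* 23(1):13–27.

Sturtevant, N. R., and Helmert, M. 2019. Exponential-binary state-space search. arXiv:1906.02912.

Sturtevant, N. R.; Zhang, Z.; Holte, R.; and Schaeffer, J. 2008. Using inconsistent heuristics on A\* search. In *AAAI Workshop on Search Techniques in Artificial Intelligence and Robotics*, 106–113.

Yao, A. C. 1977. Probabilistic computations: Toward a unified measure of complexity. In *Proc. FOCS 1977*, 222–227.
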